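\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}

\title{A Short Correctness Proof for Deep Layerwise Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Malach and Shalev-Shwartz proposed to train a deep convolutional network by alternating clustering with two-layer gradient descent, and stated a correctness theorem for data from a hierarchical generative model. We give a short proof that their algorithm is correct. Up to a small error, each trained layer is a Gaussian projection of the vectors that correlate the latent classes with the label, so one tail bound and a deterministic induction suffice. We only need these vectors to be distinct. The original statement requires two repairs, which we make. Its linear independence hypothesis can never hold, and once that hypothesis is weakened, its parameter bounds are too small for nearly parallel vectors and for very deep models. Our bound on the training time is tight up to an absolute constant.
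\end{abstract}

\section{Introduction}

A proof that layerwise training learns hierarchical data has three tasks. It must determine what gradient descent does to one layer, show that this layer exposes the latent classes, and keep errors from growing with depth. Malach and Shalev-Shwartz \cite{MS18} took on all three for their Deep Layerwise Clustering algorithm. Their argument, which uses five lemmas and a corollary, follows one kernel at a time. It shows that each step preserves certain differences of activations, and uses a random hyperplane to push two classes in opposite directions. It then bounds the size of the push and amplifies the success probability over the kernels.

Here we treat the layer as a single matrix, which simplifies each task. First, the whole of training is described by one identity. Second, this identity displays the gap between two classes as a Gaussian vector, whose length is bounded in one line. No signs, angles or hyperplanes are needed. Third, the good event does not depend on what the algorithm has learned so far. The induction over levels is therefore deterministic, and we arrange it so that the top level needs no separate argument. The complete proof takes about a page.

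The main theorem of \cite{MS18} (Theorem 2 there) is vacuous as printed, because the vectors it assumes to be linearly independent always sum to zero. Its proof uses only that their norms and pairwise angles are positive. Under that hypothesis the printed parameter bounds are false in general, as we show by example. We prove the same conclusion, for the same algorithm, under a still weaker hypothesis. Corollary~\ref{cor:orig} recovers the original bounds, constants included, with two corrections, and Proposition~\ref{prop:lower} shows that neither correction can be omitted.

\section{Related Work}

The relevant literature falls into three groups: (1) the origins of the model and the algorithm, (2) later analyses of layerwise learning, and (3) random projections.

Mossel \cite{Mossel} proposed hierarchical generative models as a setting for the theory of deep learning. The model and algorithm below are those of \cite{MS18}, which is the closest work. We keep two of its ideas and prove both afresh: the gradient sees a patch only through its class, and clustering restores an exact orthonormal code at each level.

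Cagnetta et al.\ \cite{CPTFW} introduced the related Random Hierarchy Model. They showed, in a simplified setting, that one gradient step on one-hot patches gives synonymous patches the same representation, an observation close to our identity \eqref{eq:identity}. For that model, Ren et al.\ \cite{RDKL} prove finite-sample guarantees for layerwise training with random features. Korchinski et al.\ \cite{KFW} analyze iterated clustering of context vectors and, as we do, fix a good event at the outset. Other hierarchical targets are treated in \cite{MS20,Daniely}. These results concern other algorithms, and we know of no later proof of the theorem of \cite{MS18}.

Our tail bound is the standard chi-square estimate from Gaussian proofs of the Johnson--Lindenstrauss lemma \cite{IM,DG}. We include its derivation.

\section{Generative Model}

An example begins with a uniform label $y\in\{\pm1\}$ and an image $x^{(0)}\in\cC_0^m$ whose law depends on $y$. The sets of classes $\cC_0,\dots,\cC_{k-1}$ have size at most $C$, and $\cC_k=\reals$. For $\kappa<k$, each class $c\in\cC_\kappa$ has a set $S_c\subseteq\cC_{\kappa+1}^s$ of $d$ patches, and the sets of one level are disjoint. The image $x^{(\kappa+1)}$ is obtained from $x^{(\kappa)}$ by replacing each pixel $c$, independently, with a uniform element of $S_c$. We write $\cG_\kappa$ for the law of $(x^{(\kappa)},y)$.

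The learner observes $x=x^{(k)}$ and $y$. By disjointness, $x$ determines every $x^{(\kappa)}$. We ignore images and classes of probability zero. The \emph{patches} of an image of level $\kappa\ge1$ are its consecutive blocks of $s$ pixels, and the patches of an image of level $0$ are its single pixels. Let $\Delta$ be the least distance between two different patches that can occur in observed images.

\section{Algorithm}

The algorithm of \cite{MS18} uses three subroutines.

\paragraph{Clustering.} Given a finite set of points, $\mathrm{CLUSTER}_\gamma$ returns a map $\phi$ with values in an orthonormal set. Two of the points receive the same value if their distance is less than $\gamma$, and different values if it is at least $2\gamma$. Any routine with this guarantee may be used. We write $\phi*z$ for the matrix whose $j$th column is $\phi$ applied to the $j$th patch of $z$.

\paragraph{Two-layer network.} On inputs $X\in\reals^{\ell\times M}$, the routine $\mathrm{TLGD}$ trains the network
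\[
X\mapsto\operatorname{tr}(W^\top K^\top X),\qquad K\in\reals^{\ell\times n},\quad W\in\reals^{n\times M},
\]
by $T$ gradient steps of size $\eta$. It returns the first layer $K_T$.

\paragraph{Classification.} The routine $\mathrm{CLS}$ fits a classifier to a labeled sample.

\paragraph{Complete algorithm.} Given $N$ independent examples from $\cG_k$, put $h_k(x)=x$ and do the following for $\kappa=k,\dots,0$.
\begin{enumerate}
\item Run $\mathrm{CLUSTER}_\gamma$ on the patches of the images $h_\kappa(x)$ to get $\phi_\kappa$. Put $X_\kappa(x)=\phi_\kappa*h_\kappa(x)$.
\item If $\kappa\ge1$, run $\mathrm{TLGD}$ on the pairs $(X_\kappa(x),y)$. Put $h_{\kappa-1}(x)=K_T^\top X_\kappa(x)$, viewed as an image of level $\kappa-1$ whose pixels are its columns.
\end{enumerate}
Then run $\mathrm{CLS}$ on the pairs $(X_0(x),y)$ to get $f$, and return $h=f\circ X_0$.\footnote{The pseudocode of \cite{MS18} has $P_k$ for $P_0$ in the last clustering and omits $\phi_0$ from the output. Its clustering guarantee is stated for distances above $2\gamma$ but is also used at $2\gamma$. In each case we follow the proof given there. With the strict guarantee, take $\gamma<\Delta/2$ below.}

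\section{Theoretical Analysis}

We list the assumptions, describe the effect of training one layer, and then pass to the whole network. The proofs are in the appendices.

\subsection{Assumptions}\label{sec:assumptions}

\subsubsection{Distributional Assumptions}

For $\kappa<k$ and $c\in\cC_\kappa$, define $v_c\in\reals^{ms^\kappa}$ by
\[
v_c(j)=\E\big[-y\,\mathbf 1\{x^{(\kappa)}_j=c\}\big].
\]
Let $\rho$ be the least distance $\norm{v_c-v_{c'}}$ between different classes of the same level. \emph{We assume that $\rho>0$.}

The bounds of \cite{MS18} are expressed through the least norm $\lambda$ of a vector $v_c$ and the least angle $\theta$ between two such vectors of the same level. Vectors $u,v$ at angle $\alpha$ satisfy
\[
\norm{u-v}^2=(\norm u-\norm v)^2+4\norm u\norm v\sin^2(\alpha/2),
\]
and so
\begin{equation}\label{eq:rho}
\rho\ge2\lambda\sin(\theta/2)\ge2\lambda\theta/\pi .
\end{equation}
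Thus our assumption follows from $\theta,\lambda>0$, and hence from the linear independence of $\{v_c\}_{c\in\cC_\kappa}$ assumed in \cite{MS18}. That hypothesis has to be weakened, since $\sum_{c\in\cC_\kappa}v_c(j)=-\E y=0$ for every $j$.

\subsubsection{Learnability of the Top Level}

Given $N$ examples from $\cG_0$, with the classes written as orthonormal vectors, $\mathrm{CLS}$ achieves error less than $\epsilon$ with probability at least $1-\delta/2$. As is implicit in \cite{MS18}, it treats the classes as symbols, so the choice of vectors does not matter. (A learner that works for each fixed naming of the classes gains this property if the names are first shuffled at random.)

\subsubsection{Implementation of the Subroutines}

We use the setting of \cite{MS18}. In each call to $\mathrm{TLGD}$, the matrix $W$ has fresh independent $\mathcal N(0,1)$ entries and stays fixed. The initial matrix $K_0$ has columns of norm at most $\sigma/(2\sqrt n)$, so $\norm{K_0}_F\le\sigma/2$. Gradient descent is run on the population loss
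\[
\mathcal L(K)=\E\big[-y\operatorname{tr}(W^\top K^\top X)\big].
\]
The analysis in \cite{MS18} also applies the clustering guarantee to all patches that can occur, and gives no sample size. We use the same convention. At the end of Appendix~\ref{app:full} we give a value of $N$ that justifies it.

\subsection{Two-Layer Algorithm}

Call a map $x\mapsto X(x)$ an \emph{orthonormal code of level $\kappa$} if there are orthonormal vectors $e_p$, one for each patch $p$ of that level, such that the $j$th column of $X(x)$ is $e_p$ whenever the $j$th patch of $x^{(\kappa)}$ is $p$. Training on such a code groups the patches by the class that generates them.

\begin{theorem}\label{thm:layer}
Let $0\le\kappa<k$, $\gamma=\sqrt s\,\sigma$ and $T\ge6\gamma d/(\eta\rho\sqrt n)$. There is an event, depending only on $W$ and of probability at least $1-\frac12C^2e^{-n/4}$, on which the following holds. If $\mathrm{TLGD}$ is run on any orthonormal code of level $\kappa+1$, then for all $c,c'\in\cC_\kappa$, $p\in S_c$ and $p'\in S_{c'}$:
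\begin{enumerate}
\item if $c=c'$, then $\norm{K_T^\top e_p-K_T^\top e_{p'}}<\sigma$;
\item if $c\ne c'$, then $\norm{K_T^\top e_p-K_T^\top e_{p'}}>2\gamma$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:layer}, rests on the identity
\begin{equation}\label{eq:identity}
K_T^\top e_p=K_0^\top e_p-\frac{\eta T}{d}\,Wv_c\qquad(p\in S_c).
\end{equation}
The patches of class $c$ land in a ball of radius $\sigma/2$ about a multiple of $Wv_c$, and a Gaussian matrix keeps the centers of these balls apart.

\subsection{Full Network Training}

Our main result is the following. Logarithms are natural.

\begin{theorem}\label{thm:full}
Make the assumptions of Section~\ref{sec:assumptions}, with $\epsilon,\delta\in(0,1)$. Let $0<\gamma\le\Delta/2$, $\sigma=\gamma/\sqrt s$, $\eta>0$, and
\begin{equation}\label{eq:params}
n\ge4\log\frac{2kC^2}{\delta},\qquad T\ge\frac{6\gamma d}{\eta\rho\sqrt n}.
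\end{equation}
With probability at least $1-\delta$, the output $h$ of the algorithm satisfies $\Pr_{(x,y)\sim\cG_k}[h(x)\ne y]<\epsilon$.
\end{theorem}

Appendix~\ref{app:full} derives it from a deterministic statement.

\begin{lemma}\label{lem:code}
In the setting of Theorem~\ref{thm:full}, suppose that the event of Theorem~\ref{thm:layer} holds for each of the $k$ matrices $W$. Then $X_\kappa$ is an orthonormal code of level $\kappa$ for every $\kappa=k,\dots,0$.
\end{lemma}

We now compare \eqref{eq:params} with the conditions printed in \cite{MS18}, namely
\begin{equation}\label{eq:printed}
n>\frac{2\pi}{0.23\,\theta}\log\frac C\delta,\qquad T>\frac{2\sqrt s\,\sigma d}{\eta\lambda}.
\end{equation}

\begin{corollary}\label{cor:orig}
Suppose that $\theta,\lambda>0$. Let $L=\log(C/\delta')$, where $\delta'=\delta/(k+1)$. If $2k\delta\le1$, one may take $L=\log(C/\delta)$ instead. Then Theorem~\ref{thm:full} holds with \eqref{eq:params} replaced by
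\[
n>\frac{2\pi}{0.23\,\theta}\,L,\qquad
T>\frac{2\sqrt s\,\sigma d}{\eta\lambda}\cdot\frac1{\sqrt{\theta L}}.
\]
The factor $1/\sqrt{\theta L}$ may be dropped if $\theta L\ge1$, and also if $n\ge23/\theta^2$.
\end{corollary}

There are two changes from \eqref{eq:printed}. The first, $\delta'$ for $\delta$, appears to be what was intended, since the original theorem defines $\delta'$ and its proof allows that failure probability at each level. The second is the factor $1/\sqrt{\theta L}$, which shortens training when $\theta L>1$ and lengthens it when $\theta L<1$. Appendix~\ref{app:params} proves the corollary and shows that both changes are needed.

\appendix

\section{Proof of Theorem~\ref{thm:layer}}\label{app:layer}

Put $A=\E[-yX]$. The loss $\operatorname{tr}(W^\top K^\top A)$ has constant gradient $AW^\top$, so
\begin{equation}\label{eq:KT}
K_T^\top=K_0^\top-\eta T\,WA^\top .
\end{equation}
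For $p\in S_c$, the $j$th entry of $X^\top e_p$ indicates whether the $j$th patch of $x^{(\kappa+1)}$ is $p$. Given $(x^{(\kappa)},y)$, its mean is $\mathbf 1\{x_j^{(\kappa)}=c\}/d$. Hence $A^\top e_p=v_c/d$, which gives \eqref{eq:identity}.

For $c\ne c'$ we have $W(v_c-v_{c'})=\norm{v_c-v_{c'}}\,g$ with $g\sim\mathcal N(0,I_n)$. Since $\E e^{-3g_1^2/2}=1/2$, Markov's inequality gives
\[
\Pr\big[\norm g^2\le n/4\big]\le e^{3n/8}\,\E e^{-3\norm g^2/2}=e^{3n/8}2^{-n}\le e^{-n/4}.
\]
By a union bound, with probability at least $1-\frac12C^2e^{-n/4}$ all pairs $c\ne c'$ satisfy
\[
\frac{\eta T}{d}\norm{W(v_c-v_{c'})}\ge\frac{\eta T}{d}\cdot\frac{\rho\sqrt n}{2}\ge3\gamma .
\]
This is the required event. Indeed, by \eqref{eq:identity}, the distance $\norm{K_T^\top e_p-K_T^\top e_{p'}}$ differs from $\frac{\eta T}{d}\norm{W(v_c-v_{c'})}$ by at most
\[
\norm{K_0^\top(e_p-e_{p'})}\le\sqrt2\,\norm{K_0}_F<\sigma\le\gamma .
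\]
So it is less than $\sigma$ if $c=c'$, and greater than $2\gamma$ otherwise. \qed

\section{Proofs of Lemma~\ref{lem:code} and Theorem~\ref{thm:full}}\label{app:full}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Take a patch $u$ of $h_\kappa(x)$ and a patch $u'$ of $h_\kappa(\tilde x)$, for any observed images $x,\tilde x$. Let $p,p'$ be the patches in the same positions of $x^{(\kappa)},\tilde x^{(\kappa)}$. By the clustering guarantee, $X_\kappa$ is an orthonormal code as soon as
\begin{equation}\label{eq:gap}
\norm{u-u'}<\gamma\ \text{ if }p=p',\qquad \norm{u-u'}\ge2\gamma\ \text{ if }p\ne p'.
\end{equation}
For $\kappa=k$ this holds because $u=p$, $u'=p'$ and $\Delta\ge2\gamma$.

For $\kappa<k$, assume inductively that $X_{\kappa+1}$ is an orthonormal code. Then the $j$th pixel of $h_\kappa(x)$ is $K_T^\top e_q$ for a patch $q$ generated by the class $x_j^{(\kappa)}$, and likewise for $\tilde x$. By Theorem~\ref{thm:layer}, the $i$th pixels of $u$ and $u'$ are less than $\sigma=\gamma/\sqrt s$ apart if $p_i=p'_i$, and more than $2\gamma$ apart otherwise. Summing the squared distances over the at most $s$ pixels gives \eqref{eq:gap}.
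\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
The sizes of the $k$ matrices $W$ are known in advance, so draw them before the algorithm starts. The hypothesis of Lemma~\ref{lem:code} fails with probability at most $\frac k2C^2e^{-n/4}\le\delta/4$. When it holds, $X_0(x)$ is $x^{(0)}$ with its classes renamed, for training and test images alike. The error of $h$ is then that of $\mathrm{CLS}$ on $\cG_0$, which is less than $\epsilon$ outside an event of probability $\delta/2$.
\end{proof}

\paragraph{Remark on the sample size.}
The unused $\delta/4$ pays for clustering only the sampled patches. Let $\mu$ be the minimum, over all latent classes, of the probability that the class occurs in an example. For a class $c$ this probability is at least $\norm{v_c}_\infty$, so $\mu\ge\lambda/\sqrt{ms^k}$.

In the induction above, $u$ is determined by $p$ and, if $\kappa<k$, by the patches that the pixels of $p$ generate. Such a configuration is specified by a class and at most $s+1$ choices among $d$ patches. Over all levels there are at most $B=(k+1)Cd^{s+1}$ configurations, and each occurs in an example with probability at least $\mu/d^{s+1}$. Hence if
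\[
N\ge\mu^{-1}d^{s+1}\log(4B/\delta),
\]
the sample contains all of them except with probability $\delta/4$, and the induction runs as written. This covers every clustering routine.

If $\phi$ gives an unseen point the value of the nearest sampled point, then $d^{s+1}$ can be replaced by $d$ throughout. It is then enough that each patch $p$ occur once in the sample, because by \eqref{eq:gap} the sampled point nearest to $u$ has the same $p$.

\section{The Choice of Parameters}\label{app:params}

This appendix is not needed for Theorems~\ref{thm:layer} and~\ref{thm:full}. It relates them to the printed bounds \eqref{eq:printed}.

\begin{proof}[Proof of Corollary~\ref{cor:orig}]
Since $\theta\le\pi$, we have $n>8L\ge4\log(2kC^2/\delta)$ for either choice of $L$. By \eqref{eq:rho},
\[
\rho\sqrt n\ge\frac{2\lambda\theta\sqrt n}{\pi}>\lambda\sqrt{\frac{8\theta L}{0.23\,\pi}}>3\lambda\sqrt{\theta L}.
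\]
As $\gamma=\sqrt s\,\sigma$, the stated bound on $T$ implies \eqref{eq:params}. If $\theta L\ge1$ or $n\ge23/\theta^2$, the same display gives $\rho\sqrt n>3\lambda$, so $T>2\gamma d/(\eta\lambda)$ is enough.
\end{proof}

With $L=\log(C/\delta)$, the same calculation turns Theorem~\ref{thm:layer} into Theorem~1 of \cite{MS18}, with the same factor in $T$.

That factor is absent from \cite{MS18} because of a gap in Lemma~5 there. The lemma needs the Gaussian projections of two unit vectors at angle $\alpha$ to have opposite signs and to exceed $1/2$ in absolute value. It multiplies the probabilities of these events to get $0.23\alpha/\pi$, but the events are dependent. Together they force a centered Gaussian of variance at most $\alpha^2$ to exceed $1$ in absolute value, which has probability at most $2e^{-1/(2\alpha^2)}$. The next example shows that no other argument can establish \eqref{eq:printed} in general.

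\begin{proposition}\label{prop:lower}
For all $s,k\ge1$ and $m\ge17$ there is a model with
\[
C=3,\qquad d=\rho=\Delta=1,\qquad \lambda=\tfrac18\sqrt{m+15},\qquad 2\sin(\theta/2)=1/\lambda,
\]
in which the first pixel of $x^{(0)}$ determines the label and the following holds. Let $P$ be the probability that the algorithm, run with $\gamma\le1/2$ and $\sigma=\gamma/\sqrt s$, achieves error less than $1/4$. Then, with $g\sim\mathcal N(0,I_n)$,
\[
\text{(a)}\quad P\le16\,n\Big(\frac{\eta T}{\gamma}\Big)^2,\qquad\quad
\text{(b)}\quad P\le\Pr\Big[\norm g>\frac{\gamma}{4\eta T\sqrt m}\Big]^k .
\]
\end{proposition}

\begin{proof}
Every level uses the symbols $a=1$, $b=-1$ and $o=0$, and $S_c=\{(c,o,\dots,o)\}$. If $y=1$, let $x^{(0)}=(b,o,\dots,o)$. If $y=-1$, let $x^{(0)}=(a,c,\dots,c)$, where $c$ is $a$, $b$ or $o$ with probabilities $\frac14,\frac14,\frac12$. At every level, up to zero coordinates,
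\[
v_a=(\tfrac12,\tfrac18,\dots,\tfrac18),\quad
v_b=(-\tfrac12,\tfrac18,\dots,\tfrac18),\quad
v_o=(0,-\tfrac14,\dots,-\tfrac14)
\]
in $\reals^m$. This gives the stated parameters. Any two of these vectors are linearly independent.

Consider the two observed images generated by $(a,o,\dots,o)$ and $(b,o,\dots,o)$. They have opposite labels and probabilities $\frac14$ and $\frac12$, so the error is at least $\frac14$ if their representations ever coincide. In each call to $\mathrm{TLGD}$, their inputs can differ only in the first columns, say $e$ and $e'$. By \eqref{eq:KT}, their outputs are at distance at most
\[
\gamma/\sqrt2+\eta T\norm{Wz},\qquad z=A^\top(e-e').
\]
The next clustering merges them unless $\eta T\norm{Wz}>\gamma/4$.

In the first call $z=v_a-v_b$ is a unit vector, so $\E\norm{Wz}^2=n$ and Markov's inequality gives (a). In every call the entries of $z=\E[-yX^\top(e-e')]$ lie in $[-1,1]$. At most $m$ of them are nonzero, because all but $m$ columns of $X$ are constant and $\E y=0$. Thus $\norm z\le\sqrt m$. Each $W$ is independent of the earlier calls, and (b) follows.
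\end{proof}

The proposition has three consequences.
\begin{enumerate}
\item \emph{The printed $T$ fails for small angles.} Fix $k$ and $\delta$. Take $\eta T=3\gamma/\lambda\le3\gamma\theta$ and the least $n$ allowed by \eqref{eq:printed}, with either $\delta$ or $\delta'$. Then \eqref{eq:printed} holds, yet (a) gives $P\le144\,n\theta^2=O(\theta)$, which tends to $0$ as $m\to\infty$.
\item \emph{The parameters must depend on the depth.} Fix $m$ and any $n,\eta,T$ satisfying \eqref{eq:printed}, with or without the factor $1/\sqrt{\theta\log(C/\delta)}$. They continue to do so as $k\to\infty$, while (b) gives $P\to0$.
\item \emph{The training time in Theorem~\ref{thm:full} is tight.} By (a), $P\ge3/4$ forces $T>\gamma d/(5\eta\rho\sqrt n)$. So at every width, the constant $6$ in \eqref{eq:params} cannot be lowered to $1/5$.
\end{enumerate}

\end{document}
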